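# Recovering the Convex Hull of a Monomial by Rewriting It: Exact Factorable Relaxations and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A factorable relaxation depends on the expression chosen for a function. Volume comparisons for monomials have concentrated on the ways of grouping the variables, and already in degree three these generally miss the convex hull of the graph. We ask what happens when every equivalent expression is allowed. On any box, including mixed-sign boxes, we write the trilinear monomial as an affine function plus at most four products, in such a way that the ordinary McCormick relaxation is exactly the convex hull. For expression trees on nonnegative boxes, we settle every degree: the hull is attainable if and only if the degree is at most three or at most two lower bounds are positive. Otherwise its volume cannot even be approached, whatever the size of the tree and whatever univariate and bivariate library functions are used. When subexpressions may be shared, such a gap remains for a multilinear polynomial in four variables, and for monomials of sufficiently high degree on every positive cube.

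## 1 Introduction

Global solvers for mixed-integer nonlinear programs obtain bounds from convex relaxations, which they refine by spatial branch-and-bound. In factorable programming [12], a function is relaxed in three steps.

1. *Decomposition*: The function is written as a directed acyclic graph (DAG) of affine operations and library functions.
2. *Bound propagation*: The variable bounds are pushed forward to give an interval for each node.
3. *Convexification*: The graph of each library function is replaced by a convex set that is valid on the intervals of its arguments.

The first step involves a choice, since a function has infinitely many expressions. We study how much can be gained from that choice.

### 1.1 Using volume to compare alternative decompositions

Volume was proposed as a measure of tightness in [8]. For a product of variables, the usual candidates come from inserting parentheses in different places. They were compared computationally in degree four in [2], and by exact volumes in degree three in [18]. For systems of monomials, recursive linearizations are analyzed in [7, 17].

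Other algebraic changes also matter. Distributing a product over a sum can tighten a relaxation [20], and conditions under which the envelope of a sum is the sum of the envelopes appear in [10, 14, 19]. We know of no earlier work that determines whether the hull of a monomial can be reached when all equivalent expressions are allowed.

### 1.2 Existing results for monomials

There are two classical families of boxes on which no rewriting is needed.

**Theorem 1** ([16] and [10]). *Suppose that $a_i=0$ for all $i$, or that $a_i=-b_i$ for all $i$. Then multiplying the variables one at a time, with the McCormick inequalities at each step, gives the convex hull of the graph of $x_1\cdots x_n$ on $\prod_i[a_i,b_i]$.*

Lee, Skipper and Speakman [9] give the inequalities and the volume of the hull in every degree, for nonnegative boxes with at most one positive lower bound. In degree three the facets are known for all boxes (see [13]), and Makhoul and Speakman [11] found the volume. Their formula has six cases, and in each case it is affine in the center of the box. That feature is our starting point.

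### 1.3 Our contribution

We ask whether some decomposition into functions of at most two variables recovers the hull, either exactly or in the limit.

- Each of the six formulae of [11] corresponds to an algebraic identity whose McCormick relaxation is the trilinear hull (Theorem 3).
- For expression trees on nonnegative boxes, we answer the question in every degree (Theorem 4). This also extends the volume formula of [9] to two positive lower bounds.
- For arbitrary DAGs, we prove volume gaps that do not depend on the number of nodes (Theorem 5). In particular, three is the largest number of variables for which every multilinear hull can be recovered.

A threshold between three and four variables also occurs in the different problem of representing submodular functions by graph cuts [1, 21].

### 1.4 Organization

Section 2 defines decompositions, and Section 3 states the volume formula that we use. Section 4 explains the approach. Section 5 supplies the constructions and error bounds, which are combined in Section 6. Section 7 lists the cases left open, and the appendix proves three technical lemmas.

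## 2 Notation

Let $B=\prod_{i=1}^n[a_i,b_i]$ with $a_i<b_i$, and let $V$ be its vertex set. Following [11], we use the centers $c_i=(a_i+b_i)/2$ and half-lengths $\ell_i=(b_i-a_i)/2$. We also put
$$r_i=\frac{c_i}{\ell_i},\qquad s_i=\frac{x_i-c_i}{\ell_i}\in[-1,1],\qquad \alpha_i=\frac{a_i}{2\ell_i},\qquad t_i=\frac{x_i-a_i}{2\ell_i}\in[0,1].$$
Thus $x_i=\ell_i(s_i+r_i)=2\ell_i(t_i+\alpha_i)$. We write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$.

For $F:V\to\mathbb R$, let $\mathcal P_H(F)=\operatorname{conv}\{(F(\mathbf v),\mathbf v):\mathbf v\in V\}$. Its fiber over $\mathbf x$ is the interval $[\operatorname{vex}F(\mathbf x),\operatorname{cav}F(\mathbf x)]$. The endpoints are the least and greatest values of $\mathbb E F(\boldsymbol\xi)$ over random vertices $\boldsymbol\xi$ with mean $\mathbf x$.

**Definition 1** (Decomposition). A *decomposition* $D$ is a list of nodes $y_1,\dots,y_N$ with compact intervals $I_1,\dots,I_N$. For $i\le n$ we have $y_i=x_i$ and $I_i=[a_i,b_i]$. Each later node is of one of two kinds.

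- An *affine node* is $y_k=\beta+\sum_{j<k}\beta_jy_j$, where $I_k\supseteq\beta+\sum_j\beta_jI_j$.
- A *library node* is $y_k=g_k(y_i,y_j)$ with $i,j<k$, where $g_k:I_i\times I_j\to I_k$ is any function. It comes with a convex set $C_k\subseteq\mathbb R^3$ that contains the graph of $g_k$.

It is a decomposition *of* $f$ if $y_N$ evaluates to $f(\mathbf x)$ on $B$. Its relaxation $\mathcal P_D$ is the projection onto $(y_N,\mathbf x)$ of the set defined by the bounds $y_k\in I_k$, the affine equations, and the constraints $(y_k,y_i,y_j)\in C_k$.

Products, quotients, minima, powers, logarithms and exponentials are all allowed, each with its exact convex hull. We call $D$ a *tree* if each of $y_{n+1},\dots,y_{N-1}$ is used exactly once as an argument. The original variables may be used any number of times. A *McCormick tree* is a tree in which every $g_k$ is multiplication and every $I_k$ and $C_k$ is as small as Definition 1 permits.

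For multilinear $f$, a decomposition of $f$ is *exact* if $\mathcal P_D=\mathcal P_H(f)$. Its *error* $\varepsilon(D)$ is the least $\varepsilon\ge0$ such that
$$\operatorname{vex}f(\mathbf x)-\varepsilon\le z\le\operatorname{cav}f(\mathbf x)+\varepsilon\qquad\text{for all }(z,\mathbf x)\in\mathcal P_D .$$

## 3 Background

For multilinear $f$, the polytope $\mathcal P_H(f)$ is the convex hull of the graph of $f$ over all of $B$ [15]. The hull of $x_1x_2$ is the McCormick tetrahedron, which has volume $\frac83\ell_1^2\ell_2^2$. The trilinear volume is as follows.

**Theorem 2** (Theorem 6 in [11]). *If $0\le r_1\le r_2\le r_3$, then $\operatorname{vol}_4\mathcal P_H(x_1x_2x_3)=\frac83\ell_1^2\ell_2^2\ell_3^2\,\Phi(\mathbf r)$, where $\Phi$ is given by the following six cases.*

| Case | Conditions | $\Phi(\mathbf r)$ |
|---|---|---|
| 1 | $r_1\ge1$ | $r_1+2r_2+2r_3$ |
| 2 | $r_1<1\le r_2$ | $2r_2+2r_3+1$ |
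| 3 | $r_2<1\le r_3$ | $r_2+2r_3+2$ |
| 4 | $r_3<1,\ r_2+r_3\ge1+r_1$ | $r_2+r_3+3$ |
| 5 | $1-r_1\le r_2+r_3<1+r_1,\ r_3<1$ | $(r_1+r_2+r_3+7)/2$ |
| 6 | $r_1+r_2+r_3<1$ | $4$ |

## 4 Geometric insight

Suppose that $f$ is an affine function plus $\sum_j\lambda_jf_j$, and that each $f_j$ has an exact McCormick tree. Join these trees by one affine node to obtain $D$. Each fiber of $\mathcal P_D$ is then a sum of intervals, so
$$\operatorname{vol}_{n+1}\mathcal P_D=\sum_j|\lambda_j|\operatorname{vol}_{n+1}\mathcal P_H(f_j).\tag{1}$$
Nested convex bodies of equal volume coincide. Hence $D$ is exact as soon as (1) equals the volume of $\mathcal P_H(f)$.

The function $\Phi$ is affine on six polyhedral regions. It therefore suffices to find exact trees for the vertices and extreme rays of those regions. The vertices are boxes whose intervals are centered at zero or end at zero, and these are easy to handle.

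The lower bounds rest on a converse observation. A library function of two arguments can be split, at the corners of its domain, into functions that take only two values. We show that this splitting passes through an entire decomposition. As $V$ has only finitely many subsets, the resulting estimates do not involve the number of nodes.

## 5 Preliminary results

### 5.1 Assumptions

Shifting, scaling or reflecting a variable, or the output, can be done by an affine node without loss. We therefore move freely between the coordinates $\mathbf x$, $\mathbf s$ and $\mathbf t$.

Definition 1 assumes that bounds come from forward propagation, so it does not cover optimization-based bound tightening or added cuts. Some restriction of this kind is needed. If arbitrary valid bounds were allowed, each facet of the hull could simply be imposed as a bound on an extra affine node.

The next lemma converts error into volume.

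**Lemma 1.** *For any decomposition $D$ of a multilinear $f$,*
$$\operatorname{vol}_{n+1}\mathcal P_D\ge\operatorname{vol}_{n+1}\mathcal P_H(f)+\frac{\varepsilon(D)\operatorname{vol}_nB}{(n+1)!}.$$

*Proof.* Suppose $(\operatorname{cav}f(\mathbf x)+\varepsilon,\mathbf x)\in\mathcal P_D$ with $\varepsilon>0$. Choose a full-dimensional simplex that contains $\mathbf x$, has vertices in $V$, and on which $\operatorname{cav}f$ is affine. Its volume is at least $\operatorname{vol}_nB/n!$. Form the pyramid with the given point as apex and the graph of $\operatorname{cav}f$ over this simplex as base. It lies in $\mathcal P_D$, misses the interior of $\mathcal P_H(f)$, and has volume at least $\varepsilon\operatorname{vol}_nB/(n+1)!$. Points below $\operatorname{vex}f$ are treated in the same way. ∎

### 5.2 Exact building blocks

We first record a slight extension of Theorem 1.

**Lemma 2.** *Let $f_1$ and $f_2$ be multilinear functions of disjoint sets of variables. Suppose that each has an exact McCormick tree, and that on $V$ each takes only the endpoints of its output interval. Then multiplying the two trees gives an exact tree for $f_1f_2$.*

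*Proof.* Take a feasible point with values $\mathbf x$, $z_1$, $z_2$ and output $z$. For $j=1,2$ there is a random vertex $\boldsymbol\xi^j$ with mean $\mathbf x$ and $\mathbb Ef_j(\boldsymbol\xi^j)=z_j$. The last McCormick constraint gives a random corner $(Z_1,Z_2)$ with mean $(z_1,z_2)$ and $\mathbb EZ_1Z_2=z$.

A distribution on two given points is determined by its mean. So we may couple these random objects so that $f_j(\boldsymbol\xi^j)=Z_j$ for both $j$. Take the variables of $f_1$ from $\boldsymbol\xi^1$ and all others from $\boldsymbol\xi^2$. The resulting random vertex has mean $\mathbf x$, and it gives $f_1f_2$ the mean $z$. ∎

By induction, every product $\prod_{i\in I}t_i$ has an exact McCormick tree. So does
$$M_{\boldsymbol\sigma}=(s_1+\sigma_1)(s_2+\sigma_2)(s_3+\sigma_3),\qquad\boldsymbol\sigma\in\{-1,0,1\}^3.$$
Indeed, two of the numbers $|\sigma_i|$ agree. We multiply those two factors first, and on $V$ their product takes only the endpoints of its interval.

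### 5.3 Averaging two-valued functions

**Definition 2** (Pseudo-measure). A *pseudo-measure* is a monotone function $\mu$ on the subsets of $V$ such that $\mu(\emptyset)=0$, $\mu(A)+\mu(V\setminus A)=1$, and
$$\mu(A_1)+\mu(A_2)+\mu(A_3)\ge1\tag{2}$$
for every partition of $V$ into three nonempty sets.

These conditions imply $\mu(A\cup A')\le\mu(A)+\mu(A')$. Pseudo-measures form a convex set that contains the probability measures. Another example is the function $h$ that equals $\frac12$ on all nonempty proper subsets.

A *two-valued function with values in $I$* is a function $F=\gamma+(\gamma'-\gamma)1_A$ with $\gamma,\gamma'\in I$. We set $\mu(F)=\gamma+(\gamma'-\gamma)\mu(A)$, which does not depend on how $F$ is written. Each $x_i$ is two-valued on $V$, and we put $\mathbf x(\mu)=(\mu(x_1),\dots,\mu(x_n))$.

**Proposition 1.** *For every decomposition $D$ there is a finitely supported random two-valued function $F$ on $V$ with the following properties.*

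*(i) For every pseudo-measure $\mu$, the point $(\mathbb E\mu(F),\mathbf x(\mu))$ lies in $\mathcal P_D$.*

*(ii) If $D$ is a tree, then for every $\mathbf x\in B$ the fiber of $\mathcal P_D$ over $\mathbf x$ contains $[\mathbb E\operatorname{vex}F(\mathbf x),\mathbb E\operatorname{cav}F(\mathbf x)]$.*

*Proof.* For each node we construct a random two-valued function $F_k$ with values in $I_k$, and we take $F=F_N$. We prove two claims by induction.

(a) The values $y_k=\mathbb E\mu(F_k)$ satisfy all the constraints.

(b) In a tree, for fixed $\mathbf x$, the constraints of the subtree at $k$ allow $y_k$ to take any value in $[\mathbb E\operatorname{vex}F_k(\mathbf x),\mathbb E\operatorname{cav}F_k(\mathbf x)]$.

The bounds $y_k\in I_k$ hold automatically. By convexity, (b) needs to be checked only at the endpoints. We treat the upper one, as the lower one is symmetric.

Start with $F_i=x_i$ for $i\le n$. At a later node, first draw the functions of its arguments independently, and let $\mathbb E'$ denote expectation conditional on these draws.

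**Affine nodes.** Write $\beta_jF_j=d_j+w_j1_{A_j}$ with $w_j\ge0$ and $d_j,\,d_j+w_j\in\beta_jI_j$. Put $d=\beta+\sum_jd_j$ and $w=\sum_jw_j$. Then $d$ and $d+w$ lie in $I_k$. Let $F_k=d+w1_{A_j}$ with probability $w_j/w$, or let $F_k=d$ if $w=0$. We have
$$\mathbb E'\mu(F_k)=\beta+\sum_j\beta_j\mu(F_j),\qquad \mathbb E'\operatorname{cav}F_k(\mathbf x)=\beta+\sum_j\beta_jz_j,$$
where $z_j$ is $\operatorname{cav}F_j(\mathbf x)$ or $\operatorname{vex}F_j(\mathbf x)$ according to the sign of $\beta_j$. Taking expectations proves (a). It also proves (b), because the values $\mathbb Ez_j$ are attainable by induction and the subtrees share only original variables.

**Library nodes.** Write the two drawn functions as $L_1(1_{A_1})$ and $L_2(1_{A_2})$, where $L_1,L_2$ are affine maps from $[0,1]$ into the argument intervals. Define $p(\mathbf e)=g_k(L_1(e_1),L_2(e_2))$ on $\{0,1\}^2$. By convexity of $C_k$,
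$$(z,\mathbf u)\in\mathcal P_H(p)\ \Longrightarrow\ (z,L_1(u_1),L_2(u_2))\in C_k.\tag{3}$$
Take the representation $p=\sum_l\lambda_lp_l$ from Lemma 3 in the appendix. Let $F_k$ equal $G_l=p_l(1_{A_1},1_{A_2})$ with probability $\lambda_l$.

For (a), put $\mathbf u=(\mu(A_1),\mu(A_2))$. Lemma 4 gives $(\mu(G_l),\mathbf u)\in\mathcal P_H(p_l)$ for each $l$. Lemma 3 with $J=\{\mathbf u\}$ then gives $(\mathbb E'\mu(F_k),\mathbf u)\in\mathcal P_H(p)$. Apply (3) and take expectations.

For (b), let $J=\prod_{j=1}^2[\operatorname{vex}1_{A_j}(\mathbf x),\operatorname{cav}1_{A_j}(\mathbf x)]$. A random vertex attaining $\operatorname{cav}G_l(\mathbf x)$ yields a point $(\operatorname{cav}G_l(\mathbf x),\mathbf u_l)\in\mathcal P_H(p_l)$ with $\mathbf u_l\in J$. By Lemma 3, $(\mathbb E'\operatorname{cav}F_k(\mathbf x),\mathbf u)\in\mathcal P_H(p)$ for some $\mathbf u\in J$. Apply (3) and take expectations. The resulting argument values lie in the intervals of claim (b) for the two subtrees, so they can be attained simultaneously. ∎

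### 5.4 An error bound for trees

Identify the vertices of $[0,1]^4$ with the subsets of $\{1,2,3,4\}$, written without braces. For a function $G$ on these sets, put
$$\Delta_{ij}G(S)=G(S\cup ij)+G(S)-G(S\cup i)-G(S\cup j).$$
Let $\mathcal T$ be the following set of 32 linear functionals of $G$:

- the 24 functionals $\Delta_{ij}G(S)$ with $i,j\notin S$;
- the six functionals $\Delta_{1l}G(k)-\Delta_{kl}G(1)$ with distinct $k,l\in\{2,3,4\}$;
- the two functionals $\Delta_{2k}G(1)-\Delta_{34}G(1)$ with $k\in\{3,4\}$.

**Proposition 2.** *Suppose that a multilinear $f$ restricts to $\kappa\prod_{i=1}^4(t_i+\alpha_i)$ on a four-dimensional face of $B$, where $\kappa>0$ and $0\le\alpha_1\le\alpha_2\le\alpha_3\le\alpha_4$. Then every tree $D$ for $f$ satisfies*
$$\varepsilon(D)\ge\frac{\kappa(1+\alpha_1)\alpha_2}{260}.$$

*Proof.* Each $T\in\mathcal T$ has the form
$$T(G)=G(\mathbf w)+G(\mathbf w')-G(\mathbf v)-G(\mathbf v'),$$
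where $\{\mathbf v,\mathbf v'\}$ and $\{\mathbf w,\mathbf w'\}$ are pairs of opposite vertices of a face, with common midpoint $\mathbf m$. We claim that
$$2\operatorname{vex}f(\mathbf m)=f(\mathbf v)+f(\mathbf v').\tag{4}$$
It suffices to write $f$ on that face as an affine function plus a nonnegative function that vanishes at $\mathbf v$ and $\mathbf v'$.

For the first 24 functionals, these vertices are $S\cup i$ and $S\cup j$, and a nonnegative multiple of $t_it_j$ serves. For the other eight, the face has free indices $i<j<k$, and the vertices are $S\cup i$ and $S\cup jk$. On this face, $f$ is a nonnegative multiple of $(t_i+\alpha_i)(t_j+\alpha_j)(t_k+\alpha_k)$. Up to an affine function, that product equals
$$(1+\alpha_i)t_it_jt_k+\alpha_i(1-t_i)(1-t_j)(1-t_k)+(\alpha_k-\alpha_i)t_it_j+(\alpha_j-\alpha_i)t_it_k .$$
This proves (4).

Let $\varepsilon=\varepsilon(D)$ and take $F$ from Proposition 1. Part (ii) gives $|\mathbb EF-f|\le\varepsilon$ on $V$, and $\mathbb E\operatorname{vex}F(\mathbf m)\ge\operatorname{vex}f(\mathbf m)-\varepsilon$. Using the lower of the two pairs, we also have
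$$2\operatorname{vex}F(\mathbf m)\le F(\mathbf v)+F(\mathbf v')-T(F)^- .$$
With (4), these inequalities give $\mathbb E[T(F)^-]\le4\varepsilon$.

Every $\{0,1\}$-valued function $G$ satisfies
$$\Delta_{34}G(1)\le2\sum_{T\in\mathcal T}T(G)^-.$$
Indeed, if the sum vanishes, then the left side vanishes by Lemma 5. Otherwise the right side is at least 2, and the left side is at most 2. Shifting and scaling extends this inequality to all two-valued functions. Hence
$$\kappa(1+\alpha_1)\alpha_2=\Delta_{34}f(1)\le4\varepsilon+\mathbb E\Delta_{34}F(1)\le4\varepsilon+2\cdot32\cdot4\varepsilon=260\varepsilon.\qquad∎$$

### 5.5 Error bounds for arbitrary decompositions

Fix a decomposition of a multilinear $f$, with error $\varepsilon$. Take $F$ from Proposition 1 and put $z(\mu)=\mathbb E\mu(F)$. This is an *affine* function of $\mu$, and
$$\operatorname{vex}f(\mathbf x(\mu))-\varepsilon\le z(\mu)\le\operatorname{cav}f(\mathbf x(\mu))+\varepsilon.\tag{5}$$
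Applying (5) to point masses and averaging gives, for every probability measure $\nu$ on $V$,
$$|z(\nu)-\mathbb E_\nu f|\le\varepsilon.\tag{6}$$
An affine relation among pseudo-measures therefore yields a lower bound on $\varepsilon$. The relations below are in the spirit of the theory of pathological submeasures and nearly additive set functions [5, 6], but they use no results from it.

**Proposition 3.** *Every decomposition of $q=s_4(s_1+s_2+s_3-2s_1s_2s_3)$ on $[-1,1]^4$ has error at least $1/7$.*

*Proof.* When $s_4(s_1+s_2+s_3)$ equals $3,1,-1,-3$ at a vertex, $q$ equals $1,3,-3,-1$ and $|\sum_is_i|$ equals $4,2,0,2$, respectively. Hence
$$\operatorname{vex}q(\mathbf s)\ge\Big|\sum_is_i\Big|-3.$$
Moreover, $q=-3$ on the set $\Omega$ of the six vertices with $\sum_is_i=0$. Let $\nu$ be uniform on $\Omega$, and let $\Omega_i=\{\mathbf s\in\Omega:s_i=1\}$.

The eight sets $\Omega_i$ and $\Omega\setminus\Omega_i$ are distinct, and each has three elements. Put $\psi(A)=1$ if $A\cap\Omega$ is some $\Omega_i$, put $\psi(A)=-1$ if it is some $\Omega\setminus\Omega_i$, and put $\psi(A)=0$ otherwise. We claim that
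$$\mu^\pm=\tfrac34\nu+\tfrac14h\pm\tfrac18\psi$$
are pseudo-measures.

The conditions on the empty set and on complements are immediate. Suppose that $A\subseteq A'$ and $\psi(A)\ne\psi(A')$. Then $|A\cap\Omega|<|A'\cap\Omega|$, so $\frac34\nu$ increases by at least $\frac18$ and one of the two values of $\psi$ is zero. This proves monotonicity. In a partition of $V$, if two parts have nonzero $\psi$, then they meet $\Omega$ in complementary sets and their values cancel. So the sum in (2) is at least $\frac34+\frac38-\frac18=1$.

We have $\mathbf x(\mu^\pm)=\pm(\frac14,\frac14,\frac14,\frac14)$, where $\operatorname{vex}q\ge-2$. By (5) and (6),
$$-2-\varepsilon\le\tfrac12\big(z(\mu^+)+z(\mu^-)\big)=\tfrac34z(\nu)+\tfrac14z(h)\le\tfrac34(-3+\varepsilon)+\tfrac14z(h).$$
Thus $z(h)\ge1-7\varepsilon$. The reflection $s_4\mapsto-s_4$ negates $q$ and fixes $h$, so the reflected argument gives $z(h)\le-1+7\varepsilon$. Together these give $\varepsilon\ge1/7$. ∎

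For $k\in\{2,3\}$ and $m>k$, set $\theta_2=\frac16$, $\theta_3=\frac14$, and
$$\Gamma_{k,m}(\rho)=m\theta_k\rho^{k-1}(1-\rho)+\rho^{m(1/2+\theta_k)}-\tfrac12(1+\rho^m).$$

**Proposition 4.** *Identify the vertices of an $m$-dimensional face of $B$ with the sets $S\subseteq\{1,\dots,m\}$ of free coordinates that are at their lower bounds. Suppose that $f$ is multilinear and that $|f(S)-\rho^{|S|}|\le\zeta$ on these vertices, where $0<\rho<1$. Then every decomposition $D$ of $f$ satisfies*
$$\varepsilon(D)\ge\frac{\Gamma_{k,m}(\rho)}{2\binom mk}-\zeta .$$

*Proof.* Let $W$ be the vertex set of the face. A pseudo-measure on $W$ gives one on $V$ by $A\mapsto\mu(A\cap W)$, so we work on $W$ throughout. There (5) and (6) hold with $\rho^{|S|}$ in place of $f$ and with $\varepsilon=\varepsilon(D)+\zeta$.

Let $\Omega$ be the family of $k$-element sets, let $\nu$ be uniform on $\Omega$, and let $\Omega_i=\{S\in\Omega:i\in S\}$. Any $k$ of the families $\Omega_i$ have a common member. Put $\psi(\emptyset)=\psi(W)=0$, and for all other $A\subset W$ put
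$$\psi(A)=\begin{cases}1&\text{if $A$ contains some }\Omega_i,\\-1&\text{if $A$ is disjoint from some }\Omega_i,\\0&\text{otherwise.}\end{cases}$$
This is well defined, changes sign under complementation, and is monotone on nonempty proper subsets. With $\theta=\theta_k$ and $\eta=1/(2|\Omega|)$, we claim that
$$\hat h=h+\theta\psi\qquad\text{and}\qquad\hat\nu=\nu-\eta\psi$$
are pseudo-measures.

Clearly $\hat h$ is monotone. For $\hat\nu$, let $A\subseteq A'$. If $A\cap\Omega\ne A'\cap\Omega$, then $\nu$ increases by at least $2\eta$, which covers any change in $\eta\psi$. If $A\cap\Omega=A'\cap\Omega$, then $\psi(A')\le\psi(A)$, with equality unless $A=\emptyset$ or $A'=W$.

Now partition $W$ into three nonempty sets. If one part contains some $\Omega_i$, then the other two miss it. So the three values of $\psi$ always sum to at most 0, which gives (2) for $\hat\nu$. The sum is at least $-3$. When $k=3$ it is at least $-2$, because any three of the $\Omega_i$ have a common member. In both cases $\theta$ times the sum is at least $-\frac12$, which gives (2) for $\hat h$.

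Since $\psi(\{S:i\in S\})=1$, random vertices with means $\mathbf x(\hat\nu)$, $\mathbf x(\hat h)$ and $\mathbf x(h)$ have $\mathbb E|S|$ equal to $k-m\eta$, $m(\frac12+\theta)$ and $\frac m2$, respectively. We bound the convex sequence $\rho^j$ using, in turn, the line through $j=k-1$ and $j=k$, Jensen's inequality, and the chord through $j=0$ and $j=m$. Then (5) gives
$$z(\hat\nu)\ge\rho^k+m\eta\rho^{k-1}(1-\rho)-\varepsilon,\qquad z(\hat h)\ge\rho^{m(1/2+\theta)}-\varepsilon,\qquad z(h)\le\tfrac12(1+\rho^m)+\varepsilon.$$
Also $z(\nu)\le\rho^k+\varepsilon$ by (6). Finally, apply $z$ to the relation
$$\theta\hat\nu+\eta\hat h=\theta\nu+\eta h,$$
after dividing by $\theta+\eta$. We obtain $\eta\,\Gamma_{k,m}(\rho)\le2(\theta+\eta)\varepsilon\le\varepsilon$. ∎

## 6 Main results

**Theorem 3.** *On every box, every multilinear polynomial in three variables has an exact McCormick tree. The tree is an affine function plus a linear combination of at most four products of two or three shifted variables.*

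*For the monomial, assume $0\le r_1\le r_2\le r_3$ and put $\lambda=(r_1+r_2+r_3-1)/2$. Then $x_1x_2x_3/(\ell_1\ell_2\ell_3)$ equals an affine function plus the expression below, and this expression gives the exact tree. The cases are those of Theorem 2.*

| Case | Expression |
|---|---|
| 1 | $\frac{r_1+1}2M_{+++}+\frac{r_1-1}2(-M_{---})+(r_2-r_1)s_1s_3+(r_3-r_1)s_1s_2$ |
| 2 | $\frac{1+r_1}2M_{+++}+\frac{1-r_1}2M_{-++}+(r_2-1)s_1s_3+(r_3-1)s_1s_2$ |
| 3 | $\frac{r_2+r_1}2M_{+++}+\frac{r_2-r_1}2M_{-++}+(1-r_2)M_{00+}+(r_3-1)s_1s_2$ |
| 4 | $\lambda M_{+++}+(\lambda-r_1)M_{-++}+(1-r_3)M_{0+0}+(1-r_2)M_{00+}$ |
| 5 | $\lambda M_{+++}+(r_1-\lambda)M_{+00}+(r_2-\lambda)M_{0+0}+(r_3-\lambda)M_{00+}$ |
| 6 | $(1-r_1-r_2-r_3)M_{000}+r_1M_{+00}+r_2M_{0+0}+r_3M_{00+}$ |

*In each $M_{\boldsymbol\sigma}$, two factors with equal $|\sigma_i|$ are multiplied first.*

*Proof.* We work on $[-1,1]^3$. Reflections and relabeling give the assumed ordering. Up to an affine function,
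$$\prod_i(s_i+r_i)=s_1s_2s_3+r_1s_2s_3+r_2s_1s_3+r_3s_1s_2.$$
In this basis, the target has coefficient vector $(1,\mathbf r)$ and $M_{\boldsymbol\sigma}$ has coefficient vector $(1,\boldsymbol\sigma)$. Adding these vectors verifies each of the six identities. The conditions of each case make all four coefficients in its row nonnegative.

Every product has an exact tree by Section 5.2. Measure volumes in units of $\frac83$. By Theorem 2 and symmetry, the hull of $\pm M_{\boldsymbol\sigma}$ has volume 5 when no $\sigma_i$ is zero, and volume 4 when at least two are zero. The hull of $s_is_j$ over $[-1,1]^3$ has volume 2. By (1), the six trees have volumes
$$\begin{aligned}
&5r_1+2(r_2+r_3-2r_1), &&5+2(r_2+r_3-2),\\
&5r_2+4(1-r_2)+2(r_3-1), \qquad&&5(r_2+r_3-1)+4(2-r_2-r_3),\\
&5\lambda+4(1-\lambda), &&4,
\end{aligned}$$
read row by row. These are the six values of $\Phi(\mathbf r)$, so each tree is exact.

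A multilinear polynomial with nonzero cubic coefficient is a multiple of some $\prod_i(s_i+r_i)$ plus an affine function, so it is covered as well. Suppose instead that the cubic coefficient is zero and the polynomial is not affine. Reflections, relabeling and an overall sign change reduce it to $r_1s_2s_3+r_2s_1s_3+r_3s_1s_2$ plus an affine function, with $0\le r_1\le r_2\le r_3$. We use the expression
$$\tfrac{r_1}2M_{+++}-\tfrac{r_1}2M_{---}+(r_2-r_1)s_1s_3+(r_3-r_1)s_1s_2,$$
whose tree has volume $r_1+2r_2+2r_3$. After adding $\tau M_{+++}$ with $\tau>0$, the hull has volume $r_1+2r_2+2r_3+5\tau$ by Case 1 of Theorem 2. Letting $\tau\to0$ shows that this tree is exact too. ∎

**Theorem 4.** *Let $f=x_1\cdots x_n$, with $0\le a_i<b_i$ for all $i$. The following are equivalent.*

*(i) The function $f$ has an exact McCormick tree.*

*(ii) The infimum of $\operatorname{vol}_{n+1}\mathcal P_D$ over all trees $D$ for $f$, with arbitrary library functions, equals $\operatorname{vol}_{n+1}\mathcal P_H(f)$.*

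*(iii) Either $n\le3$, or at most two of the $a_i$ are positive.*

*Proof.* Clearly (i) implies (ii).

Suppose that (iii) fails. Choose four variables, at least three of which have positive lower bounds, and fix the others at their upper bounds. After relabeling, Proposition 2 applies with $\alpha_2>0$. By Lemma 1, (ii) fails.

It remains to show that (iii) implies (i). For $n\le2$ this is immediate, and for $n=3$ it is Theorem 3. So let $n\ge 4$ and $a_3=\dots=a_n=0$, and put $Y=t_3\cdots t_n$. Then
$$f=\Big(\prod_i2\ell_i\Big)\big(t_1Yt_2+\alpha_2\,t_1Y+\alpha_1\,Yt_2+\alpha_1\alpha_2\,Y\big).\tag{7}$$
Use a separate exact tree for each of the four products. The fiber of the hull of $\prod_{i\in I}t_i$ lies between
$$\Big(1-\sum_{i\in I}(1-t_i)\Big)^+\qquad\text{and}\qquad\min_{i\in I}t_i.$$
It suffices to attain all four upper values with one random vertex of mean $\mathbf t$, and all four lower values with another. We use interval constructions of the kind found in [4].

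Let $U$ be uniform on $[0,1)$. The choice $\xi_i=1_{\{U<t_i\}}$ attains the upper values. For the lower values, view $[0,1)$ as a circle. Lay arcs of lengths $1-t_i$ end to end, in the order $1,3,4,\dots,n,2$. Set $\xi_i=0$ exactly when $U$ lies in arc $i$. Each of the four index sets $I$ is consecutive in this order, so its arcs cover length $\min\{1,\sum_{i\in I}(1-t_i)\}$. This attains the lower values. ∎

The hull of $t_1\cdots t_k$ has volume $\omega_k=(k!-1)/(k+1)!$ (see [9]). Hence (1) and (7) give, for $n\ge4$ with $a_1,a_2\ge0$ and $a_3=\dots=a_n=0$,
$$\operatorname{vol}_{n+1}\mathcal P_H(x_1\cdots x_n)=\big(\omega_n+(\alpha_1+\alpha_2)\omega_{n-1}+\alpha_1\alpha_2\,\omega_{n-2}\big)\prod_i(b_i-a_i)^2 .$$

**Theorem 5.** *In each of the following cases,*
$$\inf_D\operatorname{vol}_{n+1}\mathcal P_D>\operatorname{vol}_{n+1}\mathcal P_H(f),$$
*where the infimum is over all decompositions of $f$, including those that share subexpressions.*

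*(i) $f=x_4(x_1+x_2+x_3-2x_1x_2x_3)$ on $[-1,1]^4$.*

*(ii) $f=x_1\cdots x_n$ on $[a,b]^n$ with $0<a<b$, where $n\ge6b/a$ if $b\ge2a$, and $n\ge24$ if $b<2a$.*

*(iii) $f=x_1\cdots x_n$ on any box in which at least $n_0(\delta)$ variables have $b_i>0$ and $\delta\le a_i/b_i\le1-\delta$. Here $0<\delta<\frac12$, and $n_0(\delta)$ depends only on $\delta$.*

*Proof.* By Lemma 1, it suffices to bound the error away from zero. Part (i) is Proposition 3.

For (ii), divide $f$ by $b^n$ and put $\rho=a/b$. We apply Proposition 4 with $\zeta=0$, fixing any unused variables at $b$.

**Case 1: $\rho\le\frac12$.** Take $k=2$ and $m=n$. Whenever $m\ge6/\rho$, we have $m\rho(1-\rho)/6\ge\frac12$. Therefore $\Gamma_{2,m}(\rho)\ge\rho^{2m/3}-\frac12\rho^m>0$.

**Case 2: $\rho>\frac12$.** Take $k=3$ and $m=24$, so that
$$\Gamma_{3,24}(\rho)=-\tfrac12+6\rho^2-6\rho^3+\rho^{18}-\tfrac12\rho^{24}.$$
By Descartes' rule of signs, this polynomial has at most four positive roots, counted with multiplicity. At $\rho=1$ its value and first derivative vanish, and its second derivative is 6. It is negative at 0, positive at $\frac12$, and negative for large $\rho$. So it has a root in $(0,\frac12)$, a double root at 1, and a root in $(1,\infty)$. There are no other positive roots, and it is positive on $[\frac12,1)$.

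For (iii), let $m_0=\max\{24,\lceil6/\delta\rceil\}$. Use $(k,m)=(2,m_0)$ for $\rho\in[\delta,\frac12]$ and $(k,m)=(3,24)$ for $\rho\in[\frac12,1-\delta]$. By the two cases above and compactness, there is $\zeta>0$ such that $\Gamma_{k,m}(\rho)/(2\binom mk)\ge2\zeta$ on both intervals.

If $n_0(\delta)$ is large enough, the pigeonhole principle gives $m_0$ ratios $a_i/b_i$ within $\zeta/m_0$ of a common $\rho\in[\delta,1-\delta]$. Keep $m$ of these variables and fix all others at nonzero endpoints. After scaling $f$, its vertex values on this face are $\prod_{i\in S}(a_i/b_i)$. These differ from $\rho^{|S|}$ by at most $\zeta$. By Proposition 4, the scaled error is at least $\zeta$. ∎

### 6.1 Example

Consider the box $[-2,4]\times[1,3]\times[3,7]$ used in [11]. Here $\mathbf r=(\frac13,2,\frac52)$, so Case 2 applies. In the original variables, Theorem 3 gives
$$x_1x_2x_3=\tfrac23(x_1+2)(x_2-1)(x_3-3)+\tfrac13(x_1-4)(x_2-1)(x_3-3)+x_1x_3+3x_1x_2-3x_1 .$$
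The four nonlinear terms contribute $320$, $160$, $192$ and $288$ to (1). The total is $960$, which is the volume of the hull.

### 6.2 Comparison with double McCormick relaxations

On the same box, the three groupings of $x_1x_2x_3$ have volumes of approximately $1169.78$, $1180.95$ and $1184.00$ [11]. The best of them exceeds the hull by about 22%. The rewritten expression removes this excess by using six bilinear nodes in place of two. On any box, eight suffice. The expression depends on the bounds, so it must be updated after branching to remain exact.

## 7 Conclusions and further work

The gap between a double McCormick relaxation and the trilinear hull is due entirely to the way the monomial is written, and each of the six volume formulae of [11] points to an expression that removes it. From four variables on, this can fail for reasons unrelated to size. No tree approaches the hull of the monomial on $[1,2]^4$, and no decomposition at all approaches it on $[1,2]^{12}$.

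Our classification is complete only for trees on nonnegative boxes and their reflections, and we have not tried to optimize the gaps. We do not know the least degree in which a monomial has a gap when sharing is allowed; Theorems 3 and 5 place it between 4 and 12. The classification of mixed-sign boxes in degree at least four is also open. Finally, our lower bounds assume forward bound propagation and library functions of at most two arguments. It would be interesting to know whether optimization-based bound tightening, or a library of some larger fixed arity, makes it possible to approach every multilinear hull.

## References

[1] A. Billionnet and M. Minoux. Maximizing a supermodular pseudoboolean function: a polynomial algorithm for supermodular cubic functions. *Discrete Appl. Math.* 12, 1985.

[2] S. Cafieri, J. Lee, and L. Liberti. On convex relaxations of quadrilinear terms. *J. Global Optim.* 47, 2010.

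[3] M. Fréchet. Généralisation du théorème des probabilités totales. *Fund. Math.* 25, 1935.

[4] A. Gupte, T. Kalinowski, F. Rigterink, and H. Waterer. Extended formulations for convex hulls of some bilinear functions. *Discrete Optim.* 36, 2020. arXiv:1702.04813.

[5] W. Herer and J. P. R. Christensen. On the existence of pathological submeasures and the construction of exotic topological groups. *Math. Ann.* 213, 1975.

[6] N. J. Kalton and J. W. Roberts. Uniformly exhaustive submeasures and nearly additive set functions. *Trans. Amer. Math. Soc.* 278, 1983.

[7] A. Khajavirad. On the strength of recursive McCormick relaxations for binary polynomial optimization. *Oper. Res. Lett.* 51, 2023.

[8] J. Lee and W. D. Morris. Geometric comparison of combinatorial polytopes. *Discrete Appl. Math.* 55, 1994.

[9] J. Lee, D. Skipper, and E. Speakman. On the convex hull of the graph of a simple monomial. arXiv:2605.01493, 2026.

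[10] J. Luedtke, M. Namazifar, and J. Linderoth. Some results on the strength of relaxations of multilinear functions. *Math. Program.* 136, 2012.

[11] L. Makhoul and E. Speakman. Volume formulae for the convex hull of the graph of a trilinear monomial: a complete characterization for general box domains. arXiv:2512.13964, 2025.

[12] G. P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. *Math. Program.* 10, 1976.

[13] C. A. Meyer and C. A. Floudas. Trilinear monomials with mixed sign domains: facets of the convex and concave envelopes. *J. Global Optim.* 29, 2004.

[14] C. A. Meyer and C. A. Floudas. Convex envelopes for edge-concave functions. *Math. Program.* 103, 2005.

[15] A. D. Rikun. A convex envelope formula for multilinear functions. *J. Global Optim.* 10, 1997.

[16] H. S. Ryoo and N. V. Sahinidis. Analysis of bounds for multilinear functions. *J. Global Optim.* 19, 2001.

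[17] E. Schutte and M. Walter. Relaxation strength for multilinear optimization: McCormick strikes back. arXiv:2311.08570, 2023.

[18] E. Speakman and J. Lee. Quantifying double McCormick. *Math. Oper. Res.* 42, 2017.

[19] F. Tardella. Existence and sum decomposition of vertex polyhedral convex envelopes. *Optim. Lett.* 2, 2008.

[20] M. Tawarmalani, S. Ahmed, and N. V. Sahinidis. Product disaggregation in global optimization and relaxations of rational programs. *Optim. Eng.* 3, 2002.

[21] S. Živný, D. A. Cohen, and P. G. Jeavons. The expressive power of binary submodular functions. *Discrete Appl. Math.* 157, 2009.

## Appendix

We recall the classical bounds for two events [3]. For random bits with means $u_1,u_2$, the probability of $11$ ranges from $(u_1+u_2-1)^+$ to $\min\{u_1,u_2\}$. We call the coupling that attains the upper value *aligned*.

**Lemma 3.** *Every $p:\{0,1\}^2\to\mathbb R$ is a convex combination $\sum_l\lambda_lp_l$ of functions with values in $\{\min p,\max p\}$ that has the following property. Let $J=J_1\times J_2\subseteq[0,1]^2$ be a closed rectangle, possibly degenerate. If $(z_l,\mathbf u_l)\in\mathcal P_H(p_l)$ and $\mathbf u_l\in J$ for each $l$, then $(\sum_l\lambda_lz_l,\mathbf u)\in\mathcal P_H(p)$ for some $\mathbf u\in J$.*

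*Proof.* Consider the convex set of distributions on $\{0,1\}^2$ with mean in $J$. It suffices to find one such distribution that maximizes every $\mathbb Ep_l$, and one that minimizes every $\mathbb Ep_l$. A suitable mixture of the two then has $\mathbb Ep=\sum_l\lambda_lz_l$.

The constant case is trivial, so normalize to $\min p=0$ and $\max p=1$. The statement is unchanged if we complement a bit or replace $p$ by $1-p$.

**Case 1: $p$ is monotone in each bit.** We may assume that $p$ is nondecreasing in both bits. Replacing $p(\mathbf e)$ by $1-p(\mathbf 1-\mathbf e)$ if necessary, we may also assume $p(10)+p(01)\le1$. Use
$$p=p(10)\,e_1+p(01)\,e_2+\big(1-p(10)-p(01)\big)e_1e_2.$$
The aligned coupling at the upper corner of $J$ maximizes all three means. At the lower corner, the coupling with the least probability of $11$ minimizes all three.

**Case 2: $p$ is not monotone in some bit.** By symmetry, assume $p(00)>p(10)$ and $p(11)>p(01)$. Complementing both bits if necessary, assume also $p(11)\ge p(00)$. Use the level sets, writing $p=\int_0^11_{\{p>\tau\}}\,d\tau$. They are nested, and each is one of
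$$\{11\},\quad\{11,00\},\quad\{11,01\},\quad\{11,00,01\},\quad\{11,00,10\}.$$
For a given mean $\mathbf u$, the aligned coupling maximizes all five probabilities. Their values are, respectively,
$$\min\{u_1,u_2\},\quad1-|u_1-u_2|,\quad u_2,\quad1-(u_1-u_2)^+,\quad1-(u_2-u_1)^+.$$

If $\{11,01\}$ is not a level set, choose $\mathbf u\in J$ with $|u_1-u_2|$ least and, subject to that, with $u_1$ greatest. This maximizes every expression except possibly the third, which is not needed. If $\{11,01\}$ is a level set, only the first, third and fourth expressions occur. They are all maximized by taking $u_2=\max J_2$ and letting $u_1$ be the point of $J_1$ nearest to $u_2$.

The same argument applied to $1-p$, whose level sets are the complements of these, gives a common minimizer. ∎

**Lemma 4.** *Let $\mu$ be a pseudo-measure, let $A_1,A_2\subseteq V$, and let $p$ be a two-valued function on $\{0,1\}^2$. Then*
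$$\big(\mu(p(1_{A_1},1_{A_2})),\ \mu(A_1),\ \mu(A_2)\big)\in\mathcal P_H(p).$$

*Proof.* Denote the point by $(z,u_1,u_2)$. After an affine change of the output and complementation of bits, $p$ is a constant, a single bit, $e_1e_2$, or $|e_1-e_2|$. The first two cases are immediate.

The hull of $e_1e_2$ is given by $(u_1+u_2-1)^+\le z\le\min\{u_1,u_2\}$. These inequalities follow from monotonicity and subadditivity, using $A_1\subseteq(A_1\cap A_2)\cup(V\setminus A_2)$.

The hull of $|e_1-e_2|$ is given by $|u_1-u_2|\le z\le\min\{u_1+u_2,\,2-u_1-u_2\}$. Each of $A_1$, $A_2$ and $A_1\triangle A_2$ is contained in the union of the other two, which gives three of the four inequalities. The last follows from $A_1\triangle A_2\subseteq(V\setminus A_1)\cup(V\setminus A_2)$. ∎

**Lemma 5.** *Let $G$ be a $\{0,1\}$-valued function on the subsets of $\{1,2,3,4\}$. If $T(G)\ge0$ for all $T\in\mathcal T$, then $\Delta_{34}G(1)=0$.*

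*Proof.* Suppose not, so that $\Delta_{34}G(1)\ge1$. The last two functionals of $\mathcal T$ give $\Delta_{jk}G(1)\ge1$ for all distinct $j,k\in\{2,3,4\}$. The preceding six then give $\Delta_{1l}G(k)\ge1$ for all distinct $k,l\in\{2,3,4\}$.

For any ordering $(j,k,l)$ of $\{2,3,4\}$, we have the identity
$$\Delta_{1k}G(\emptyset)+\Delta_{jk}G(1)+\Delta_{1l}G(k)+\Delta_{jl}G(1k)=G(\emptyset)+G(1234)-G(1j)-G(kl).$$
All four terms on the left are nonnegative, and the middle two are at least 1. The right side is at most 2. Hence $G(1234)=1$, $G(1j)=0$ and $\Delta_{jl}G(1k)=0$.

Since this holds for every ordering, the last equation becomes $G(1jk)+G(1kl)=1$. So any two of the integers $G(123)$, $G(124)$ and $G(134)$ sum to 1, which is impossible. ∎
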